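# LINEAR COPOSITIVE PROGRAMMING: A SHORT PROOF OF STRONG DUALITY WITH A SHARP BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostyukova and Tchemisova associated with a linear copositive problem a dual problem containing $m_0$ additional blocks of constraints. They proved that, if the primal problem is consistent and has a finite optimal value, then strong duality holds for some $m_0\le\min\{2n,p(p+1)/2\}$, without any constraint qualification. Here $n$ is the number of variables and $p$ is the order of the matrices. We give a short self-contained proof, which consists of one separation argument and one dimension count. Under the same assumptions, it gives the better bound $\min\{n,p(p+1)/2\}$ and also applies to the extended dual with completely positive constraints. For every $n$, an example with $p=n+1$ shows that $n$ blocks may be necessary.

**Keywords.** Conic optimization; Copositive programming; Extended dual problem; Strong duality.

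**2020 Mathematics Subject Classification.** 90C25, 90C46.

## 1. Introduction

A linear problem of Copositive Programming (CoP) asks for the minimum of a linear function subject to the copositivity of an affine matrix function. If the Slater condition fails, its Lagrange dual may have a positive duality gap or no optimal solution. This motivates the search for *strong* duals, which attain the primal optimal value whenever that value is finite.

For general conic problems, such duals come from the facial reduction of Borwein and Wolkowicz [2] or the conic expansion of Luo, Sturm, and Zhang [12]. For Semidefinite Programming (SDP), Ramana [14] found an explicit strong dual, which Pataki [13] extended to nice cones. Lourenço and Pataki [11] gave an elementary derivation of Ramana's dual. These results do not cover the copositive cone, which in general is neither nice nor invariant under the congruences used in [11].

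Explicit strong duals for CoP are due to Kostyukova and Tchemisova. In [5], they obtained an extended dual (**EDP**) by solving a sequence of auxiliary semi-infinite problems. In [7], they bounded the number $m_0$ of its blocks by $2n$. In [8], they introduced the dual (**DP**) and proved strong duality with $m_0\le\min\{2n,p(p+1)/2\}$; see Theorem 3.2 and Lemma 4.2 there. The first part of this bound is deduced from [7]. The second comes from another iterative construction, which relies on minimal zeros of faces, a reformulation of the feasible set, and a discretization theorem for semi-infinite problems.

The aim of this paper is to prove the theorem of [8] directly. We consider the cone of all affine functions whose non-negativity on the feasible set can be certified with $m$ blocks. These cones increase with $m$, and their lineality spaces have dimension at most $n$. One separation argument shows that, as soon as the lineality space fails to grow, the cone contains an optimal dual certificate. No auxiliary optimization problems, structure theory of faces, or duality theorems under the Slater condition are needed. The count also replaces $2n$ by $n$.

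Several ingredients have earlier sources.

- The dual problems and the rank-one form of their blocks come from [5, 8].
- Proposition 2.1 is classical; see [1, 3].
- Proposition 2.2 is a variant of the description of the feasible set in [5, 6], with a condition on supports in place of a condition on distances. The subtraction in its proof occurs in [3] and in the data modification procedure of [5].
- Increasing sequences of dual cones are the idea of [12]. Separate treatment of polyhedral constraints in facial reduction is developed in [10].
- Counting independent affine functions that vanish on the feasible set was used for SDP by Klep and Schweighofer [4].

What is added here is the stopping criterion of Lemma 3.3 and its application to lineality spaces, which together replace the iterative constructions. To the best of our knowledge, the bound $n$ for (**DP**) and (**EDP**) and its sharpness are also new.

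Section 2 contains the notations and two elementary facts. Strong duality for (**DP**) is proved in Section 3, and the sharpness of the bound in Section 4. Section 5 treats (**EDP**), and Section 6 concludes.

## 2. Notations and Some Preliminary Results

Let $p>1$, and let $S^p$ be the space of real symmetric $p\times p$ matrices. We write $A\bullet B:=\operatorname{trace}(AB)$, denote the null matrix by $\mathbb O_p$, and denote the standard basis of $\mathbb R^p$ by $\mathbf e_1,\dots,\mathbf e_p$. The cones of copositive and completely positive matrices are

$$\mathcal{COP}^p:=\{D\in S^p:\mathbf t^\top D\mathbf t\ge0\ \ \forall\mathbf t\in\mathbb R^p_+\},\qquad \mathcal{CP}^p:=\operatorname{conv}\{\mathbf t\mathbf t^\top:\mathbf t\in\mathbb R^p_+\}.$$

Clearly, $U\bullet D\ge0$ for $U\in\mathcal{CP}^p$ and $D\in\mathcal{COP}^p$. For $U\in\mathcal{CP}^p$, put

$$\mathcal F(U):=\{D\in\mathcal{COP}^p:D\bullet U=0\},\qquad \mathcal F(U)^*:=\{W\in S^p:W\bullet D\ge0\ \ \forall D\in\mathcal F(U)\}.$$

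Then

$$\mathcal F(U+U')=\mathcal F(U)\cap\mathcal F(U')\quad\forall\,U,U'\in\mathcal{CP}^p.\tag{2.1}$$

Let $T:=\{\mathbf t\in\mathbb R^p_+:\sum_k t_k=1\}$, and let $P_+(\mathbf t):=\{k:t_k>0\}$ be the support of $\mathbf t\in\mathbb R^p_+$.

Given $\mathbf c\in\mathbb R^n$ and $A_0,\dots,A_n\in S^p$, consider the problem

$$\textbf{COP}:\qquad\min_{\mathbf x\in\mathbb R^n}\mathbf c^\top\mathbf x\quad\text{s.t. }\ \mathcal A(\mathbf x):=A_0+\sum_{s=1}^nx_sA_s\in\mathcal{COP}^p.$$

Denote its feasible set by $X$ and its optimal value, which need not be attained, by $val(\mathbf{COP})$. Put

$$r:=\dim\operatorname{span}\{A_1,\dots,A_n\}\le\min\{n,\ p(p+1)/2\}.$$

We use three standard facts about finite-dimensional spaces [15]:

- the convex hull of a compact set is compact;
- a finitely generated cone is closed;
- two disjoint non-empty convex sets, one compact and the other closed, can be strongly separated by a hyperplane.

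**Proposition 2.1.** *If $D\in\mathcal{COP}^p$, $\tau\in\mathbb R^p_+$, and $\tau^\top D\tau=0$, then $D\tau\ge0$.*

*Proof.* For $\varepsilon>0$, we have $0\le(\tau+\varepsilon\mathbf e_k)^\top D(\tau+\varepsilon\mathbf e_k)=2\varepsilon(D\tau)_k+\varepsilon^2D_{kk}$. Divide by $\varepsilon$ and let $\varepsilon\to0$. □

For $V\subset T$, define

$$\Omega(V):=\{\mathbf t\in T:\ P_+(\tau)\not\subset P_+(\mathbf t)\ \ \forall\tau\in V\}.$$

This set is compact (possibly empty), since each condition $P_+(\tau)\subset P_+(\mathbf t)$ defines a relatively open subset of $T$.

**Proposition 2.2.** *Let $D\in S^p$ satisfy $D\tau\ge0$ for all $\tau\in V$ and $\mathbf t^\top D\mathbf t\ge0$ for all $\mathbf t\in\Omega(V)$. Then $D\in\mathcal{COP}^p$.*

*Proof.* Otherwise, choose $\mathbf t\in T$ of minimal support with $\mathbf t^\top D\mathbf t<0$. Since $\mathbf t\notin\Omega(V)$, we have $P_+(\tau)\subset P_+(\mathbf t)$ for some $\tau\in V$. Take the largest $\alpha>0$ for which $\mathbf u:=\mathbf t-\alpha\tau\ge0$. Then $P_+(\mathbf u)\subsetneq P_+(\mathbf t)$ and

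$$\mathbf u^\top D\mathbf u=\mathbf t^\top D\mathbf t-\alpha(\mathbf t+\mathbf u)^\top D\tau<0.$$

Thus $\mathbf u\ne0$, and its normalization contradicts the choice of $\mathbf t$. □

## 3. Strong Duality for the Dual Problem (DP)

For an integer $m_0\ge0$, the dual problem of [8] is

$$\textbf{DP}:\qquad\max\ -(U+W_{m_0})\bullet A_0$$

subject to

$$(U+W_{m_0})\bullet A_s=c_s,\quad s=1,\dots,n,\tag{3.1}$$

$$(U_j+W_{j-1})\bullet A_s=0,\quad s=0,\dots,n,\ \ j=1,\dots,m_0,\tag{3.2}$$

$$U_j\in\mathcal{CP}^p,\quad W_j\in\mathcal F(U_j)^*,\quad j=1,\dots,m_0,\tag{3.3}$$

$$U\in\mathcal{CP}^p,\quad W_0=\mathbb O_p.\tag{3.4}$$

A tuple $(W_0,U_1,W_1,\dots,U_m,W_m,U)$ satisfying (3.2)–(3.4) with $m_0=m$ will be called an *$m$-chain*. We say that it *represents* the affine function $\mathbf x\mapsto(U+W_m)\bullet\mathcal A(\mathbf x)$. Let $G_m$ be the set of all functions represented by $m$-chains. Comparing coefficients, we see that, for $v\in\mathbb R$,

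$$(\mathbf{DP})\text{ has a feasible solution with value }v\iff(\mathbf x\mapsto\mathbf c^\top\mathbf x-v)\in G_{m_0}.\tag{3.5}$$

For $\mathbf t\in T$ and $k=1,\dots,p$, introduce the affine functions

$$q_{\mathbf t}(\mathbf x):=\mathbf t^\top\mathcal A(\mathbf x)\mathbf t,\qquad b_{k,\mathbf t}(\mathbf x):=\mathbf e_k^\top\mathcal A(\mathbf x)\mathbf t.$$

**Lemma 3.1 (Weak duality).** *Every function in $G_m$ is non-negative on $X$. Hence the value of any feasible solution of (**DP**) is at most $\mathbf c^\top\mathbf x$ for every $\mathbf x\in X$.*

*Proof.* Take an $m$-chain and $D=\mathcal A(\mathbf x)$ with $\mathbf x\in X$. We have $W_0\bullet D=0$. If $W_{j-1}\bullet D\ge0$, then (3.2) and $U_j\bullet D\ge0$ force $U_j\bullet D=0$, so $W_j\bullet D\ge0$ by (3.3). By induction, $W_m\bullet D\ge0$, and therefore $(U+W_m)\bullet D\ge0$. The second statement follows from (3.5). □

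**Lemma 3.2.** *For every $m\ge0$, the following statements hold.*

*(a) $G_m$ is a convex cone containing $0$ and all $q_{\mathbf t}$, $\mathbf t\in T$, and $G_m\subset G_{m+1}$.*

*(b) If $\tau\in T$ and $-q_\tau\in G_m$, then $b_{k,\tau}\in G_{m+1}$ for all $k$.*

*Proof.* (a) Non-negative multiples of $m$-chains are $m$-chains, and so are their sums, by (2.1). The chain whose only non-zero member is $U=\mathbf t\mathbf t^\top$ represents $q_{\mathbf t}$. Inserting a pair of null matrices after $W_0$ turns an $m$-chain into an $(m+1)$-chain representing the same function.

(b) Take an $m$-chain representing $-q_\tau$. Replace its last member $U$ by the three matrices

$$U_{m+1}:=U+\tau\tau^\top,\qquad W_{m+1}:=\tfrac12(\tau\mathbf e_k^\top+\mathbf e_k\tau^\top),\qquad\mathbb O_p.$$

Then $(U_{m+1}+W_m)\bullet\mathcal A(\mathbf x)\equiv0$, which is (3.2) for $j=m+1$. If $D\in\mathcal F(U_{m+1})$, then $\tau^\top D\tau=0$, so $W_{m+1}\bullet D=(D\tau)_k\ge0$ by Proposition 2.1. We have obtained an $(m+1)$-chain representing $b_{k,\tau}$. □

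The next lemma shows that a cone which is stable under the rule in (b) already contains the required certificate.

**Lemma 3.3.** *Let $X\neq\emptyset$ and $v:=val(\mathbf{COP})>-\infty$, and put $f(\mathbf x):=\mathbf c^\top\mathbf x-v$. Let $G$ be a convex cone of affine functions that are non-negative on $X$. Suppose that $G$ contains $0$ and all $q_{\mathbf t}$, $\mathbf t\in T$, and that*

$$\tau\in T,\ \ -q_\tau\in G\quad\Longrightarrow\quad b_{k,\tau}\in G\ \ \forall k=1,\dots,p.\tag{3.6}$$

*Then $f\in G$.*

*Proof.* Let $Z:=\{\tau\in T:-q_\tau\in G\}$. Form a finite set $V\subset Z$ by choosing one vector for each support that occurs in $Z$. Then $Z\cap\Omega(V)=\emptyset$. In the space of affine functions on $\mathbb R^n$, consider

$$K:=\operatorname{conv}\big(\{1,-f\}\cup\{q_{\mathbf t}:\mathbf t\in\Omega(V)\}\big),\qquad R:=\operatorname{cone}\{b_{k,\tau}:\tau\in V,\ k=1,\dots,p\},$$

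where $R=\{0\}$ if $V=\emptyset$. The set $K$ is compact, the cone $R$ is closed, and $R\subset G$ by (3.6).

Suppose that $K\cap(-R)=\emptyset$. Then some linear functional $\ell$ is positive on $K$ and non-negative on $R$. Scale it so that $\ell(1)=1$. Such a functional is the evaluation at a point $\bar{\mathbf x}\in\mathbb R^n$, whose coordinates are the values of $\ell$ on the coordinate functions. Thus

$$\mathcal A(\bar{\mathbf x})\tau\ge0\ \ \forall\tau\in V,\qquad\mathbf t^\top\mathcal A(\bar{\mathbf x})\mathbf t>0\ \ \forall\mathbf t\in\Omega(V),\qquad\mathbf c^\top\bar{\mathbf x}<v.$$

By Proposition 2.2, $\bar{\mathbf x}\in X$, which contradicts the definition of $v$.

Hence $K$ meets $-R$. This means that

$$\mu f=\delta+\sum_{i\in I}\gamma_iq_{\mathbf t(i)}+h,\qquad\mu+\delta+\sum_{i\in I}\gamma_i=1,\tag{3.7}$$

with $h\in R$, $\mu,\delta\ge0$, a finite set $I$, numbers $\gamma_i>0$, and vectors $\mathbf t(i)\in\Omega(V)$. On $X$, we have $\mu f\ge\delta$, while $\inf_Xf=0$. Therefore $\delta=0$.

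If $\mu=0$, then $I\neq\emptyset$, and (3.7) gives $-q_{\mathbf t(i)}\in G$ for $i\in I$. This is impossible, since $Z\cap\Omega(V)=\emptyset$. So $\mu>0$, and (3.7) gives $f\in G$. □

**Theorem 3.4 (Strong duality).** *Let problem (**COP**) be consistent and $val(\mathbf{COP})>-\infty$. Then, for every $m_0\ge r$, problem (**DP**) has an optimal solution and $val(\mathbf{DP})=val(\mathbf{COP})$. In particular, this holds for $m_0=r\le\min\{n,p(p+1)/2\}$.*

*Proof.* Let $f$ be as in Lemma 3.3. By (3.5) and Lemmas 3.1 and 3.2(a), it suffices to show that $f\in G_r$.

Fix $\mathbf x^0\in X$. The affine subspace $N:=\{\mathbf x:\mathcal A(\mathbf x)=\mathcal A(\mathbf x^0)\}$ lies in $X$ and has dimension $n-r$. Hence the space $H$ of affine functions vanishing on $N$ has dimension $r$. By Lemma 3.1, the functions in the lineality spaces $L_m:=G_m\cap(-G_m)$ vanish on $X$. Thus

$$L_0\subset L_1\subset\dots\subset L_r\subset H.$$

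*Case 1: $L_m=L_{m+1}$ for some $m<r$.* If $\tau\in T$ and $-q_\tau\in G_{m+1}$, then $-q_\tau\in L_{m+1}=L_m\subset G_m$. Lemma 3.2(b) then gives $b_{k,\tau}\in G_{m+1}$ for all $k$. So $G_{m+1}$ satisfies (3.6), and Lemma 3.3 yields $f\in G_{m+1}\subset G_r$.

*Case 2: $L_m\ne L_{m+1}$ for all $m<r$.* Then $\dim L_r\ge r$, so $L_r=H$. The function $g(\mathbf x):=\mathbf c^\top(\mathbf x-\mathbf x^0)$ is bounded below on the affine subspace $N$, hence constant on it, and $g(\mathbf x^0)=0$. Therefore $g\in H=L_r$, and $g$ vanishes on all of $X$. It follows that $val(\mathbf{COP})=\mathbf c^\top\mathbf x^0$ and $f=g\in G_r$. □

Since $r\le\min\{2n,p(p+1)/2\}$, Theorem 3.4 contains both Theorem 3.2 and Lemma 4.2 of [8].

## 4. Sharpness of the Bound for the Integer $m_0$

The following example adapts the staircase pattern of SDP problems with large singularity degree (cf. [9]). It is not needed for the proof of Theorem 3.4.

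Let $n\ge1$, $p=n+1$, $\mathbf c^\top\mathbf x=x_n$, and

$$\mathcal A(\mathbf x)=\mathbf e_p\mathbf e_p^\top+\sum_{s=1}^nx_s(\mathbf e_s\mathbf e_p^\top+\mathbf e_p\mathbf e_s^\top)-\sum_{s=1}^{n-1}x_s\mathbf e_{s+1}\mathbf e_{s+1}^\top.\tag{4.1}$$

**Proposition 4.1.** *For these data, $r=n$ and $val(\mathbf{COP})=0$, but for $m_0<n$ problem (**DP**) has no feasible solution with value $0$.*

*Proof.* The matrices $A_1,\dots,A_n$ are linearly independent, and $\mathbf 0\in X$. Let $\mathbf x\in X$. If $s\le n$ and $\mathcal A(\mathbf x)_{ss}=0$, then $x_s\ge0$ by Proposition 2.1. If, moreover, $s<n$, then the non-negative diagonal entry $\mathcal A(\mathbf x)_{s+1,s+1}=-x_s$ must be zero. Starting from $\mathcal A(\mathbf x)_{11}=0$, we arrive at $x_n\ge0$. Thus $val(\mathbf{COP})=0$.

Suppose that (**DP**) has a feasible solution with value $0$ for some $m_0<n$. Put $U_0:=\mathbb O_p$, $U_{m_0+1}:=U$, and $Y_j:=U_{j+1}+W_j$ for $j=0,\dots,m_0$. The constraints and the zero value give

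$$(Y_j)_{pp}=0,\qquad(Y_j)_{s+1,s+1}=2(Y_j)_{sp}\ \ (1\le s<n),\qquad2(Y_{m_0})_{np}=1.\tag{4.2}$$

We show by induction on $j\le m_0$ that $(U_j)_{ii}=0$ for all $i>j$. This is clear for $j=0$.

Assume it for some $j\le m_0$. Since $U_j$ is positive semidefinite, $\mathbf z\mathbf z^\top\in\mathcal F(U_j)$ for every $\mathbf z\in\mathbb R^p$ with $z_1=\dots=z_j=0$. Hence the principal submatrices of $W_j$ and $Y_j$ indexed by $j+1,\dots,p$ are positive semidefinite. As $(Y_j)_{pp}=0$, it follows that

$$(Y_j)_{sp}=0\quad\forall s>j.\tag{4.3}$$

By (4.2), $(Y_j)_{ii}=0$ for all $i>j+1$. Both $(U_{j+1})_{ii}$ and $(W_j)_{ii}$ are non-negative for these $i$, so $(U_{j+1})_{ii}=0$. This completes the induction.

Now (4.3) with $j=m_0$ and $s=n$ contradicts the last equality in (4.2). □

Thus $n$ is the best bound that depends only on the number of variables. We make no claim about the best bound that depends only on $p$.

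## 5. The Extended Dual Problem (EDP)

Problem (**EDP**) of [5, 7] is obtained from (**DP**) by allowing $W_j\in\mathbb R^{p\times p}$, adding variables $D_j\in S^p$, and replacing (3.3) with

$$\begin{pmatrix}U_j&W_j\\W_j^\top&D_j\end{pmatrix}\in\mathcal{CP}^{2p},\quad j=1,\dots,m_0.\tag{5.1}$$

**Theorem 5.1.** *Let problem (**COP**) be consistent and $val(\mathbf{COP})>-\infty$. Then, for every $m_0\ge r$, problem (**EDP**) has an optimal solution and $val(\mathbf{EDP})=val(\mathbf{COP})$. For the data of Section 4, this conclusion fails for every $m_0<n$.*

*Proof.* Define chains and the sets $G_m$ with (5.1) in place of (3.3). Then (3.5) holds for (**EDP**). The proof of Theorem 3.4 uses the definition of $G_m$ only through (3.5) and Lemmas 3.1 and 3.2, so it is enough to check these two lemmas.

Condition (5.1) gives $U_j=\sum_i\tau(i)\tau(i)^\top$ and $W_j=\sum_i\tau(i)\lambda(i)^\top$ with $\tau(i),\lambda(i)\in\mathbb R^p_+$. For $D\in\mathcal F(U_j)$, Proposition 2.1 yields $W_j\bullet D=\sum_i\lambda(i)^\top D\tau(i)\ge0$. As observed in [8], symmetrizing the matrices $W_j$ therefore produces a chain in the sense of Section 3 that represents the same function. This proves Lemma 3.1 and, by Proposition 4.1, the last statement of the theorem.

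Lemma 3.2(a) holds as before, because $\mathcal{CP}^{2p}$ is a convex cone. In the proof of Lemma 3.2(b), take as the new block

$$\begin{pmatrix}U+\tau\tau^\top&\tau\mathbf e_k^\top\\ \mathbf e_k\tau^\top&\mathbf e_k\mathbf e_k^\top\end{pmatrix}=\begin{pmatrix}U&\mathbb O_p\\ \mathbb O_p&\mathbb O_p\end{pmatrix}+\begin{pmatrix}\tau\\ \mathbf e_k\end{pmatrix}\begin{pmatrix}\tau\\ \mathbf e_k\end{pmatrix}^{\!\top}\in\mathcal{CP}^{2p}.$$

The resulting chain again represents $b_{k,\tau}$. □

## 6. Conclusions

For a consistent linear copositive problem with a finite optimal value, strong duality for (**DP**) and (**EDP**) follows from one separation argument applied to an increasing sequence of cones of affine functions. It suffices to take as many blocks as there are linearly independent matrices among $A_1,\dots,A_n$. For each $n$, there is a problem with $n$ variables that needs $n$ blocks. The proof establishes the existence of a dual optimal solution and does not give a numerical method for finding one.
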